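# On the undecidability of blind planning in deterministic worlds with a fixed noisy effector

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning without observations is undecidable when actions are arbitrary stochastic matrices, but the known reductions choose for themselves where chance enters. This paper asks what happens when the world is finite, deterministic and fully known, and the only randomness lies in a fixed effector. Each command, independently of the others, performs one randomly drawn operation or fails and does nothing. We classify all such effectors with rational probabilities, ignoring commands that always fail and operations that never occur.

Plan existence is decidable if every operation can be commanded with certainty, or if the commands differ only in their failure rates. For every other effector it is undecidable, as is the discounted problem for each fixed discount factor. For these other effectors, the optimal success probability can be approximated if and only if every command can produce every operation. When this condition fails, the value of any rational probabilistic automaton can be reproduced exactly in a deterministic world. In particular, planning is inapproximable with two deterministic actions that each fail with any fixed probability strictly between 0 and 1.

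*Keywords:* Probabilistic planning; Undecidability; Noisy effectors; Unobservability; Probabilistic automata; Deletion channel

## 1. Introduction

Classical planning assumes that an action does what it is meant to do. Probabilistic planning [9] drops this assumption and lets each action be a stochastic matrix. Madani, Hanks and Condon [10] showed that the price is high for an agent that cannot observe the world. No algorithm decides whether some plan reaches the goal with probability above a threshold, and none approximates the best probability. The exact problem stays undecidable under discounting. They close by suggesting a search for tractable restrictions, including restrictions on the agent's effectors.

Perhaps the mildest departure from classical planning is such a restriction. Keep the world deterministic and its initial state known, and let only the effector be imperfect. A command sometimes does nothing, or does the wrong thing, with probabilities that do not depend on the state.

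The reduction in [10] does not apply to this model, for two reasons. It needs a very long string to be read without error, whereas here the noise corrupts the plan itself. It also needs fair coins that the planner cannot influence, whereas here all randomness comes from commands that the planner chooses.

We therefore fix an effector and study the following problem. Given:

- a finite set of states, with a known start state and a goal state,
- a deterministic transition for each state and operation, and
- a rational threshold $\tau$,

decide whether some sequence of commands reaches the goal with probability greater than $\tau$. For which effectors can this be done?

Table 1 gives the answer for all memoryless effectors with rational probabilities that perform at most one operation per command. Commands that always fail and operations that never occur are ignored.

| Effector | Plan existence | Optimal success probability |
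|---|---|---|
| Every operation can be commanded with certainty, or commands differ only in failure rate | decidable (§3.1) | exactly computable (§3.1) |
| Not as above, and every command can produce every operation | undecidable (§4.3) | approximable (§3.1) |
| Any other effector | undecidable (§3.2) | inapproximable (§3.2) |

*Table 1. The classification. In the last two rows the discounted problem is also undecidable (§4.2).*

For example, an effector with two operations, each of which fails one time in a hundred, is in the last row. So is the effector of the textbook grid world [18], which moves as commanded with probability 0.8 and to either side with probability 0.1, when it is used in arbitrary finite worlds. Giving it a small chance of moving backwards puts it in the middle row. Additional slips can thus restore approximability, but they do not restore decidability as long as commands have any influence on which operation is performed.

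Section 2 defines the model and states the classification. Section 3 treats approximation, by building a world that recovers both a message and nearly fair coins from the same corrupted stream. Section 4 treats the exact problems, by encoding a Diophantine equation in small changes of bias that a world can detect only in expectation. Section 5 discusses earlier work.

## 2. Problem definitions

All numerical data are rational unless stated otherwise.

### 2.1. Effectors, domains and plans

An *effector* consists of a finite set $\Sigma$ of *commands*, a finite set $\Gamma$ of *operations*, and a distribution $C(\cdot\mid a)$ on $\Gamma\cup\{\bot\}$ for each $a\in\Sigma$. The result $\bot$ is *failure*. We assume that
$$\sigma_a=1-C(\bot\mid a)>0$$
for every command, and that every operation has positive probability under some command.

A *domain* $D$ is a deterministic finite automaton over $\Gamma$ with a start state and an absorbing goal state. A *plan* is a finite or infinite sequence of commands. Their results are drawn independently. Deleting the failures leaves the *output* of the plan, which the domain reads.

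Let $p^D(w)$ be the probability that plan $w$ reaches the goal, and let $\operatorname{val}(D)=\sup_w p^D(w)$. Since the goal is absorbing, the supremum is the same over finite and over infinite plans.

**Problem 2.1** (*Plan existence for $C$*). Given $D$ and $\tau$, is there a finite plan $w$ with $p^D(w)>\tau$? Equivalently, is $\operatorname{val}(D)>\tau$?

In the discounted version the domain has a reward on each transition in place of a goal. An operation performed by the $t$th command earns $\beta^{t-1}$ times the reward of its transition. A failure earns nothing.

**Problem 2.2** (*Discounted plan existence for $C$ and $\beta$*). Given a domain with rewards, is there a plan with positive expected discounted reward?

Both are special cases of the unobservable Markov decision problems of [10].

### 2.2. The classification

We call an effector

- *reliable* if for every $g\in\Gamma$ some command has $C(g\mid a)=1$;
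- *inert* if $C(g\mid a)/\sigma_a$ is independent of $a$ for every $g\in\Gamma$;
- *diffuse* if $C(g\mid a)>0$ for all $g\in\Gamma$ and $a\in\Sigma$.

Every inert effector is diffuse.

**Theorem 2.3.** *Fix an effector $C$ as in Section 2.1.*

1. *If $C$ is reliable or inert, then $\operatorname{val}(D)$ is rational and computable in polynomial time.*
2. *Otherwise plan existence is undecidable, even for $\tau=1/2$. So is discounted plan existence, for each fixed $\beta\in(0,1)$ and for either finite or infinite plans.*
3. *If $C$ is reliable or diffuse, then $\operatorname{val}(D)$ can be computed to any given precision. Otherwise, for each fixed $\varepsilon\in(0,1/2)$, no algorithm distinguishes $\operatorname{val}(D)>1-\varepsilon$ from $\operatorname{val}(D)\le\varepsilon$.*

Both of our reductions single out one operation.

**Lemma 2.4.** *If $C$ is neither reliable nor inert, there is an operation $y$ such that no command performs $y$ with certainty, and $p_a=C(y\mid a)/\sigma_a$ is not the same for all $a$. If $C$ is not diffuse, $y$ can be chosen so that some $p_a$ is zero.*

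**Proof.** If $C$ is diffuse, take any $y$ for which $p_a$ varies. There are then at least two operations, so none is certain.

Otherwise take an operation $z$ that no command performs with certainty. If some command never performs $z$, put $y=z$. If every command can perform $z$, then no operation is ever certain, and we take for $y$ an operation that some command never performs. In both cases some $p_a$ is zero and another is positive. □

The domains we construct read $y$ as the bit 1 and every other operation as the bit 0.

### 2.3. Probabilistic finite automata

As in [10], a probabilistic finite automaton (PFA) $M$ has a stochastic matrix for each letter, a start state and an absorbing accepting state. Its value $\operatorname{val}(M)$ is the supremum of its acceptance probabilities over finite words. We use two known results.

**Theorem 2.5.** (a) ([5], [10, Corollary 3.4]) *For each fixed $\varepsilon\in(0,1/2)$, no algorithm distinguishes $\operatorname{val}(M)>1-\varepsilon$ from $\operatorname{val}(M)\le\varepsilon$.*

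(b) ([8]) *It is undecidable whether $\operatorname{val}(M)=1$.*

Acceptance need not be absorbing in [8]. Adding an end-of-input letter makes it so without changing the value.

We also use the following identity for a sum $Z$ of independent bits with means $\theta_i$:
$$\Pr(Z\text{ is odd})=\tfrac12\Big(1-\prod_i(1-2\theta_i)\Big).\tag{1}$$

## 3. Approximability results

### 3.1. The computable cases

If $C$ is reliable, every path of the domain can be followed with certainty. The value is 1 if the goal is reachable and 0 otherwise.

If $C$ is inert, every infinite plan outputs independent operations with the same fixed distribution. The value is a hitting probability in a finite Markov chain, and is found by solving linear equations. This proves Theorem 2.3(1).

Now let $C$ be diffuse, let $\eta=\min_{g\in\Gamma,\,a\in\Sigma}C(g\mid a)$, and let $D$ have $n$ states. Call a state *live* if it is not the goal but has a path to the goal. From a live state, any $n$ commands reach the goal with probability at least $\eta^n$. After $jn$ commands the state is therefore live with probability at most $(1-\eta^n)^j$. The best plan of length $jn$ is within this amount of the value, and can be found by enumeration.

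### 3.2. Properties of the reduction

All remaining effectors can reproduce the value of any PFA.

**Theorem 3.1.** *Let $C$ be neither reliable nor diffuse. There is an algorithm which, given a PFA $M$, outputs a domain $D$ with*
$$\operatorname{val}(D)=\operatorname{val}(M).$$
*The domain depends on $C$ only through $\Gamma$, the operation $y$ of Lemma 2.4, and a rational lower bound $\eta\in(0,1/2]$ on the nonzero probabilities of $C$. Those probabilities need not be rational.*

Together with Theorem 2.5, this gives the following corollary, which completes Theorem 2.3(3).

**Corollary 3.2.** *Let $C$ be neither reliable nor diffuse. The following are undecidable: distinguishing $\operatorname{val}(D)>1-\varepsilon$ from $\operatorname{val}(D)\le\varepsilon$, for each fixed $\varepsilon\in(0,1/2)$; plan existence, for each fixed $\tau\in(0,1)$; and whether $\operatorname{val}(D)=1$.*

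The rest of this section proves Theorem 3.1. The main difficulty is that the domain must take its input word and its coins from one stream. A planner who could correlate the two would in effect observe the simulated automaton, and might exceed its value.

### 3.3. Details of the reduction

A *coin automaton* has letters $1,\dots,m$, finitely many states, a start state and an absorbing accepting state. Its next state $\Delta(q,s,c)$ depends on the current state $q$, the letter $s$, and a fresh fair bit $c$.

**Lemma 3.3.** *From a PFA one can compute a coin automaton with $m\ge3$ and the same value. This value is approached by words with no two adjacent letters equal.*

**Proof.** Let $H$ be a common denominator of the transition probabilities, and choose $r\ge1$ with $2^r\ge H$. Add two *waiting* letters to the alphabet.

The coin automaton stores a PFA state and is either idle or busy. When idle it ignores waiting letters, and on an original letter it stores that letter and becomes busy. When busy it collects one coin per waiting letter. If a group of $r$ coins encodes a number below $H$, that number selects the transition for the stored letter and the automaton becomes idle. Otherwise the group is discarded. An original letter read while busy leads to a dead state. Acceptance is absorbing.

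An original letter followed by $j$ waiting letters completes its transition with a probability that tends to 1 as $j$ grows. Given completion, the transition has the correct distribution. Thus no word does better than the PFA does on the same word with waiting letters removed. Long alternating runs of the two waiting letters approach that probability. □

Fix this coin automaton, and choose $\kappa$ with $(1-\eta)^\kappa\le1/2$. We parse a string of output bits as follows.

- A *burst* is a maximal factor that begins and ends with 1 and does not contain 00.
- A *signal* is a burst that contains a 0 and is followed by 00. It *closes* at the second of these two zeros.
- The *label* of a signal is $s$ if the burst is $1^s\,0\,1^{m+1-s}$ with $1\le s\le m$. Otherwise the label is blank.
- Each signal starts a *trial*. The trial is *won* if the four bits after the signal closes are 1000, and lost otherwise.
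- A *token* is a signal whose label is not blank and differs from that of the preceding token, if there is one.

A further signal needs at least five bits to close, so each trial is decided before the next signal closes.

Consider the trials started before token $i$, beginning with the trial of token $i-1$, or with the first trial if $i=1$. Divide them into consecutive groups of $\kappa$, discarding an incomplete last group. Let $Z_i$ count the groups in which every trial is won.

The domain $D$ stores a state $q$ of the coin automaton. When token $i$ closes with label $s$, the domain enters a dead state if $Z_i=0$. Otherwise it replaces $q$ by
$$\Delta(q,\,s,\,Z_i\bmod 2).$$
It enters the goal as soon as $q$ is accepting. All of this needs only finite memory. In particular, the domain records only whether the current count is zero, odd, or even and positive.

### 3.4. No plan exceeds the value of the automaton

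An *outcome* of a finite plan is the list of results of its commands, each in $\{\bot,0,1\}$.

**Lemma 3.4.** *The outcomes of any finite plan can be partitioned into classes with the following property. Conditional on any class of positive probability, the sequence of labels is fixed, the trials are independent, and each is won with probability at most $1-\eta$.*

**Proof.** Call a command *mixed* if it can output 0, and *pure* otherwise. We consider only outcomes in which pure commands give $\bot$ or 1.

Suppose a signal closes at position $T$ of the plan. Let $t>T$ be the first position at which a mixed command does not fail. If $t$ exists and the next two bits output after position $t$ are 00, call the positions $T+1,\dots,t$ the *window* of the signal. Otherwise the signal has no window. To *rewrite* a window is to give its pure commands arbitrary results in $\{\bot,1\}$ and to give position $t$ an arbitrary result in $\{0,1\}$.

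We claim that rewriting a window changes no signal, closing position or window, and changes no trial except that of its own signal.

Both before and after rewriting, the output of the window has the form $1^j$ or $1^j0$, and stands between two factors 00. It therefore contains no part of a signal, so all signals and closing positions are unchanged. The window itself keeps its endpoints. The window and trial of a later signal depend only on results after position $t$.

Now take an earlier signal, closing at $T'<T$. The bits output at positions $T'+1,\dots,T$ include a whole signal and its two closing zeros. There are at least five such bits, and one is a 0 followed by at least three others. That 0 comes from a mixed command. Hence the earlier signal's trial, and the existence and endpoints of its window, are determined by the results up to $T$. This proves the claim, and shows that windows are disjoint.

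Put two outcomes in the same class if one arises from the other by rewriting windows. By the claim, this defines a partition, and each class is a Cartesian product over the positions of the plan. Conditional on a class, the results therefore remain independent. The labels are fixed and each trial depends only on its own window, so the trials are independent.

If a trial is won, the bits after position $T$ begin with 1000. The first of these zeros comes from a mixed command. So $t$ exists, and positions $T+1,\dots,t$ output either 1 or 10. In both cases 00 follows. A won trial therefore has a window containing an odd number of ones.

Within a class, each position of a window outputs 1 with probability at most $1-\eta$. Indeed, a pure command fails with probability at least $\eta$ because $y$ is never certain, and the command at $t$ outputs 0 with conditional probability at least $\eta$. Every factor in (1) thus lies in $[-(1-2\eta),1]$, and so does their product. The probability of an odd number of ones is at most $1-\eta$. □

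**Lemma 3.5.** *Condition on a class with $L$ tokens. For $j\le L$ and $c\in\{0,1\}^j$, the probability that $Z_1,\dots,Z_j$ are all positive and have parities $c_1,\dots,c_j$ is at most $2^{-j}$.*

**Proof.** By Lemma 3.4 the $Z_i$ are independent, and each is a sum of independent bits with means $\theta_l\le(1-\eta)^\kappa\le1/2$. By (1), $Z_i$ is odd with probability at most $1/2$. It is even and positive with probability
$$\tfrac12+\tfrac12\prod_l(1-2\theta_l)-\prod_l(1-\theta_l).$$
This is also at most $1/2$, since $0\le1-2\theta_l\le1-\theta_l$. □

Take a class whose tokens spell the word $\mathbf s$, and let $\alpha(\mathbf s)$ be the probability that the coin automaton accepts $\mathbf s$. Sum Lemma 3.5 over the minimal coin sequences that lead to acceptance. This gives
$$\Pr(\text{goal}\mid\text{class})\le\alpha(\mathbf s)\le\operatorname{val}(M).$$
Averaging over classes proves $\operatorname{val}(D)\le\operatorname{val}(M)$.

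Lemma 3.5 also gives a lower bound. Each full coin sequence has probability at most $2^{-L}$, and the shortfalls sum to the probability that some $Z_i$ is zero. Hence
$$\Pr(\text{goal}\mid\text{class})\ge\alpha(\mathbf s)-\Pr(\text{some }Z_i=0\mid\text{class}).\tag{2}$$

### 3.5. Plans that approach the value

Choose a command $a$ that never outputs 1 and a command $b$ that can output 1. Since $a$ does not always fail, it can output 0. Given a word $\mathbf s=s_1\cdots s_L$ with no adjacent letters equal, use the plan whose $i$th stage is
$$(b\,a\,b\,a\,a\,b\;a^N)^n\;\big(b^{s_i}\,a\,b^{m+1-s_i}\;a^N\big)^n .$$
Call the displayed runs $a^N$ *separators*, and the pieces that precede them *clusters*. Let $E$ be the event that

1. every separator outputs at least three zeros;
2. in each stage, some $2\kappa$ consecutive clusters $babaab$ all output 101001; and
3. in each stage $i$, some cluster of the second kind outputs $1^{s_i}01^{m+1-s_i}$.

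The probabilities of conditions 2 and 3 do not depend on $N$, and tend to 1 as $n$ grows. For fixed $n$, the probability of condition 1 tends to 1 as $N$ grows. So $\Pr(E)$ can be made arbitrarily close to 1.

On $E$, every burst lies within the output of one cluster. A nonblank label needs $m+1\ge4$ ones, so it cannot come from $babaab$. It can come from $b^{s_i}ab^{m+1-s_i}$ only if every $b$ outputs 1, and then the label is $s_i$. By condition 3, the tokens spell $\mathbf s$. Conditions 1 and 2 give $2\kappa$ consecutive won trials among those counted for token $i$. These contain a complete group, so $Z_i>0$.

Averaging (2) over the classes that spell $\mathbf s$ now shows that the plan succeeds with probability at least $\alpha(\mathbf s)-(1-\Pr(E))$. By Lemma 3.3, $\operatorname{val}(D)\ge\operatorname{val}(M)$. This proves Theorem 3.1. □

## 4. Undecidability of the exact problems

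The preceding construction cannot handle diffuse effectors, since the value is then approximable. Its long waits are also unsuitable under discounting. One further reduction handles both cases.

Throughout this section $C$ is neither reliable nor inert, and $y$ is given by Lemma 2.4. Put
$$p=\max_a p_a>0,\qquad d_a=\sigma_a(p-p_a)\ge0 .$$
Call a command *plain* if $d_a=0$ and *marked* otherwise. Both kinds exist. A plan is plain if all its commands are.

### 4.1. Properties of the reduction

If $p<1$, a *tick* is an output bit 0. If $p=1$, a tick is any output bit. Let $\rho_a$ be the probability that command $a$ produces a tick. In both cases $\rho_a>0$ for every command. For plain commands we also have $\rho_a<1$: in the first case because $p>0$, and in the second because $y$ is never certain.

A *probe* is a tuple $\pi=(i_1,\dots,i_\ell)$ of nonnegative integers. It reads the output in $\ell$ rounds. In round $j$ it skips everything up to and including the next $i_j$ ticks, skipping nothing if $i_j=0$, and then samples the following bit $b_j$. Its *score* is
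$$Y_\pi=\prod_{j=1}^{\ell}(p-b_j).$$
Let $T_\pi$ be the position of the command that produces its last sample. For finitely many probes with coefficients $c_\pi$, all reading the same output, put
$$J_\beta(w)=\mathbb E\sum_\pi c_\pi\,\beta^{T_\pi-1}Y_\pi .$$
A probe that does not finish contributes zero.

**Lemma 4.1.** *Given a polynomial $P$ with integer coefficients, one can compute an integer $k$ and finitely many probes with rational coefficients such that, for every $\beta\in(0,1]$:*

1. *if $P$ has no root in nonnegative integers, then $J_\beta(w)\le0$ for every finite or infinite plan $w$;*
2. *if $P$ has such a root, there is a finite plan $u$ with exactly $k$ marked commands such that $J_\beta(uw)>0$ for every finite or infinite plain plan $w$.*

The proof is in Section 4.4. Whether $P$ has such a root is undecidable, by the Davis–Putnam–Robinson–Matiyasevich theorem [11].

### 4.2. Undecidability under the discounted criterion

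**Theorem 4.2.** *If $C$ is neither reliable nor inert, discounted plan existence is undecidable for each fixed $\beta\in(0,1)$, for either finite or infinite plans.*

**Proof.** Each probe needs only finite memory, so a domain can run all the probes of Lemma 4.1 in parallel. Let it pay $c_\pi Y_\pi$ on the transition on which $\pi$ finishes. The expected discounted reward of $w$ is then $J_\beta(w)$. □

### 4.3. Undecidability of plan existence for diffuse effectors

To convert a score into a probability of reaching the goal, we need a coin that the planner cannot improve and that a few marked commands do not disturb.

**Lemma 4.3.** *Let $0<p_{\min}\le p<1$. Given $k$ and a rational $r\in(0,1)$, one can construct a domain with the following property. On an infinite sequence of independent bits with means in $[p_{\min},p]$, it reaches its goal with probability at most $r$. Equality holds if at most $k$ of the means differ from $p$.*

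Appendix A gives the construction.

**Theorem 4.4.** *If $C$ is diffuse and not inert, plan existence is undecidable for $\tau=1/2$.*

**Proof.** Such an effector is not reliable, and all $p_a$ lie in $(0,1)$. Run the probes of Lemma 4.1 in parallel. On an infinite plan they all finish with probability 1.

The domain then knows $Y=\sum_\pi c_\pi Y_\pi$, which has finitely many possible values, all rational. Choose a rational $\gamma>0$ such that $|\gamma Y|\le1/4$ always. Once the probes have finished, start the domain of Lemma 4.3 with $r=1/2+\gamma Y$.

Condition on the results so far and on which later commands fail. The remaining bits are then independent, with means in $[\min_a p_a,\,p]$. Only marked commands give means other than $p$. Thus every infinite plan satisfies
$$p^D(w)\le\tfrac12+\gamma J_1(w),$$
with equality if it has at most $k$ marked commands. By Lemma 4.1, $\operatorname{val}(D)>1/2$ if and only if $P$ has a root in nonnegative integers. □

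Corollary 3.2 and Theorems 4.2 and 4.4 give Theorem 2.3(2).

### 4.4. Details of the reduction

We prove Lemma 4.1. The intended plan writes the variables as the lengths of the gaps before $k$ marked commands.

#### 4.4.1. The expected score of a probe

For a finite plan $v$, let $L_0(v)$ be the probability that its output is empty. For $i\ge1$, let $L_i(v)$ be the probability that its output has exactly $i$ ticks and ends with a tick. For a function $F$ of $\ell$ finite plans, write
$$[F](w)=\sum \beta^{|v_1a_1\cdots v_\ell a_\ell|-1}\,F(v_1,\dots,v_\ell)\,d_{a_1}\cdots d_{a_\ell}.$$
The sum is over all ways of writing a prefix of $w$ as $v_1a_1\cdots v_\ell a_\ell$, where the $a_j$ are single commands. We write $f_1\otimes\cdots\otimes f_\ell$ for the function $\prod_j f_j(v_j)$.

The probe $\pi=(i_1,\dots,i_\ell)$ takes its samples from the displayed commands $a_j$ exactly when none of them fails and each $v_j$ has an output of the kind counted by $L_{i_j}$. These events concern disjoint parts of the plan. The expectation of $p-b_j$, restricted to the event that $a_j$ does not fail, is $d_{a_j}$. Hence
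$$\mathbb E\big[\beta^{T_\pi-1}Y_\pi\big]=[L_{i_1}\otimes\cdots\otimes L_{i_\ell}](w).\tag{3}$$
The series on the right has nonnegative terms and sum at most 1, so the rearrangements below are valid. By (3), any rational linear combination of such series is $J_\beta$ for a suitable family of probes.

#### 4.4.2. Measuring a plain gap

Put $\lambda=p/(1-p)$ if $p<1$, and $\lambda=0$ if $p=1$. Define $N_i=L_i+\lambda L_{i+1}$ for $i=0,1,2$.

For a plain plan $v$, the number $N_i(v)$ is the probability of exactly $i$ ticks. This is immediate if $p=1$. If $p<1$, the outputs not counted by $L_i$ are those ending in 1. Given the length of the output, its bits are independent with mean $p$. Changing the last bit to 0 therefore shows that these outputs have total probability $\lambda L_{i+1}(v)$.

For a plain command put $o_a=\rho_a/(1-\rho_a)$, and let $o$ be the largest of these numbers. For plain $v$ we have $N_0(v)>0$ and
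$$N_1(v)=N_0(v)\sum o_a,\qquad 2N_2(v)=N_0(v)\Big(\big(\textstyle\sum o_a\big)^2-\sum o_a^2\Big),$$
where the sums run over the commands of $v$, with multiplicity. Define, on all finite plans,
$$\varphi_0=N_0,\qquad \varphi_1=N_1/o,\qquad \varphi_2=(2N_2+oN_1)/o^2 .$$
For plain $v$ this gives
$$\varphi_1(v)=\varphi_0(v)\,x(v),\qquad \varphi_2(v)=\varphi_0(v)\big(x(v)^2+z(v)\big),\tag{4}$$
where
$$x(v)=\sum\frac{o_a}{o},\qquad z(v)=\sum\frac{o_a(o-o_a)}{o^2}\ge0 .$$

Choose a rational $z_0\in(0,1]$ no larger than any positive value of $o_a(o-o_a)/o^2$. Every plain $v$ then satisfies either $z(v)\ge z_0$, or $z(v)=0$ and $x(v)=|v|$.

#### 4.4.3. Testing the equation

By introducing variables for intermediate results and making copies of variables, convert $P=0$ into a system in $x_1,\dots,x_k$ that is solvable in nonnegative integers exactly when $P=0$ is. Its equations have the forms
$$x_i=1,\qquad x_i=x_j,\qquad x_i=x_j+x_l,\qquad x_i=x_jx_l ,$$
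with distinct indices in each equation. We also arrange that every variable occurs in an equation of the second form.

Let $Q$ be the sum, over the equations, of the squared difference of the two sides. It has degree at most 2 in each variable, so $Q=\sum_{e\in\{0,1,2\}^k}q_e\,x_1^{e_1}\cdots x_k^{e_k}$. Put
$$S=z_0\,\varphi_0^{\otimes k}-\sum_e q_e\,\varphi_{e_1}\otimes\cdots\otimes\varphi_{e_k}.$$

Suppose $v_1,\dots,v_k$ are plain. Take independent real random variables $X_j$ with mean $x(v_j)$ and variance $z(v_j)$. By (4),
$$S(v_1,\dots,v_k)=\big(z_0-\mathbb E\,Q(X_1,\dots,X_k)\big)\prod_j\varphi_0(v_j).$$
If some $z(v_i)$ is positive, an equation $x_i=x_j$ gives $\mathbb E Q\ge\mathbb E(X_i-X_j)^2\ge z(v_i)\ge z_0$. Otherwise $\mathbb E Q=Q(|v_1|,\dots,|v_k|)$, which is a nonnegative integer. Thus, for plain gaps,
$$S(v_1,\dots,v_k)>0\iff\text{all }z(v_j)=0\text{ and }(|v_1|,\dots,|v_k|)\text{ solves the system.}\tag{5}$$

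#### 4.4.4. Penalizing additional marked commands

It remains to control gaps that are not plain. Let $B(v)$ be the probability that $v$ produces at most three ticks. Expand $S$ in products of $L_0,\dots,L_3$, and let $K$ be the sum of the absolute values of the coefficients. Each of these four functions is at most $B$, so
$$|S(v_1,\dots,v_k)|\le K\prod_jB(v_j).\tag{6}$$

Put $A=L_0+\cdots+L_4$ and $\rho=\min_a\rho_a$. Then
$$A(v)\ge\rho B(v).\tag{7}$$
This is clear for empty $v$. For $v=v'a$, the function $A$ counts all outcomes in which $v'$ produces at most three ticks and $a$ produces a tick. So $A(v)\ge\rho B(v')\ge\rho B(v)$.

Next define
$$\psi(v)=\sum_{v=v'av''}A(v')\,d_a\,A(v'')\ge0,$$
which vanishes on plain plans. Let $d$ be the least positive $d_a$. If $v=v'av''$ with $a$ marked, independence gives $B(v)\le B(v')B(v'')$. By (7),
$$\psi(v)\ge d\rho^2B(v)\qquad\text{whenever }v\text{ is not plain.}\tag{8}$$

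Let $K'=K/(d\rho^{k+1})$. Using (3), choose the probes and coefficients so that
$$J_\beta=[S]-kK'\,[A^{\otimes(k+1)}].$$
This choice does not depend on $\beta$. For each $j\le k$, expanding $\psi$ shows that
$$[A^{\otimes(j-1)}\otimes\psi\otimes A^{\otimes(k-j)}]=[A^{\otimes(k+1)}].$$
Therefore $J_\beta=[F]$, where
$$F(v_1,\dots,v_k)=S(v_1,\dots,v_k)-K'\sum_{j=1}^k\psi(v_j)\prod_{l\ne j}A(v_l).$$

If all the gaps are plain, then $F=S$. If some gap is not plain, (7) and (8) show that the subtracted term is at least $K\prod_jB(v_j)$, so $F\le0$ by (6). When the system has no solution, (5) thus gives $F\le0$ everywhere. This proves part 1 of Lemma 4.1.

Now let $(x_1,\dots,x_k)$ be a solution. Take a marked command $a$ and a plain command $c$ with $o_c=o$, and put
$$u=c^{x_1}a\,c^{x_2}a\cdots c^{x_k}a .$$
For plain $w$, the plan $uw$ has exactly $k$ marked commands. Only one term of $[F](uw)$ can be nonzero, and it is positive by (5). This proves part 2. □

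## 5. Summary and related work

For rational memoryless effectors that perform at most one operation per command, we have determined:

- when plan existence is decidable, namely for reliable or inert effectors;
- when the value is approximable, namely for reliable or diffuse effectors.

Whenever plan existence is undecidable, so is its discounted version. The discounted problem for reliable or inert effectors is not classified here, since failures can then serve to delay costs. We also leave open correlated noise, and commands that trigger several operations.

The undecidability of PFA emptiness goes back to Nasu and Honda [13]; see also Paz [15]. Condon and Lipton [5], building on Freivalds [7], proved the version with a gap. Madani, Hanks and Condon [10] applied it to planning and extended exact undecidability to the discounted criterion. Corollary 3.2 rests on that gap result. Section 4 is independent of it.

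Much later work restricts the size of the automaton [2,17]. Rote [17] obtains undecidability with fixed positive matrices on seven states, with the initial distribution as input. Those matrices are designed for the reduction. Here the noise is prescribed in advance and the initial state is known.

The closest earlier results restrict the randomness. Gimbert and Oualhadj [8] show that very few probabilistic transitions suffice for undecidability. Fijalkow, Gimbert, Horn and Oualhadj [6] show that the value 1 problem stays undecidable when the numerical probabilities are left unspecified. Their idea of letting the input drive a gadget toward a fair coin is also used here. In those models the automaton reads its input correctly and decides where a coin is tossed. Theorem 3.1 needs neither assumption.

That positivity leads to forgetting goes back to Rabin [16], and the approximation argument of Section 3.1 is a standard one of this kind. Chatterjee, Lurie, Saona and Ziliotto [3] prove that average rewards in ergodic blind models are approximable while the exact problem is undecidable. Their hardness result ranges over all such models. Theorem 4.4 gives hardness of plan existence separately for every diffuse effector that is not inert.

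Several tools are borrowed. Diophantine variables are encoded as run lengths by Bell, Halava and Hirvensalo [1]. Representing signed weights as small deviations from a constant probability is due to Turakainen [19]. Appendix A combines a one-sided variant of von Neumann's procedure [14], the resilience of parity [4], and the simulation of rational coins by finite automata (see [12]).

## Appendix A. The final coin

We prove Lemma 4.3. Write $p/(1-p)=u/v$ with positive integers $u,v$. Divide the input into blocks, each with a first part of $v^2$ bits and a second part of $u^2$ bits. A block is

- *high* if its first part contains exactly one 1 and its second part is all ones;
- *low* if its first part is all zeros and its second part contains exactly one 0.

All other blocks are discarded. If the bits of a block have means $p_i\le p$, then
$$\frac{\Pr(\text{high})}{\Pr(\text{low})}
=\frac{\sum_{\text{first part}}p_i/(1-p_i)}{\sum_{\text{second part}}(1-p_i)/p_i}
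\le\frac{v^2(u/v)}{u^2(v/u)}=1,$$
with equality if every $p_i$ equals $p$.

The means are bounded away from 0 and 1, so with probability 1 infinitely many blocks are kept. Condition on which blocks these are, and read high as 1 and low as 0. The resulting bits are independent, with means at most $1/2$.

Take the parities of consecutive groups of $k+1$ such bits. By (1), the parities are independent with means at most $1/2$. If at most $k$ input bits have a mean other than $p$, every group contains a fair bit, so every parity is fair.

Compare the sequence of parities with a binary expansion of $1-r$. At the first difference, enter the goal if the parity is 1 and a dead state otherwise. The expansion is eventually periodic, so this needs only finite memory. With fair parities, the goal is reached with probability $r$. Changing a parity from 1 to 0 cannot turn failure into success, so in general the probability is at most $r$. □
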